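# Minimum Selection via Biased Replica Exchange: Slow and Fast Swaps Are Safe, Intermediate Swaps Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange stochastic gradient Langevin dynamics decides its swaps from noisy energies. At low temperature the exact noise correction suppresses almost every swap, so in practice the correction is shrunk and the swaps are biased. We ask whether the invariant law of the biased process still concentrates on the global minimum as the temperature $\tau$ tends to zero. In the continuous-time model, the answer is decided by the product of $\tau$ and the swapping intensity $r$. If $r\tau\to0$ or $r\tau\to\infty$, both replicas concentrate on the global minimizer of every generic landscape, however large the energy noise. If $r\tau$ has any positive finite limit, this fails in every dimension, because the process favors gently sloping wells at exponential order. For one-dimensional double wells we obtain an explicit selection rule and the sharp energy gap below which the wrong well can win.

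## 1. Introduction

Langevin methods are useful in non-convex optimization because a Gibbs measure concentrates on the global minimum as it cools. Replica exchange with exact swaps keeps this property and improves convergence (Dupuis et al., 2012; Chen et al., 2019; Menz et al., 2022). Deng et al. (2020) brought the method to mini-batches. They found the exact correction for energy noise too large to permit swaps, divided it by a factor $F$ of order $10^5$, and annealed both temperatures. The resulting process has no known invariant law, so the reason for expecting it to find the global minimum is lost.

Existing guarantees control the error by making the swaps accurate. The Wasserstein bound of Deng et al. (2020) contains the error of the swapping rate, and Deng et al. (2021) reduce the variance of the energy estimator. Dong and Tong (2021) prove global convergence for a related algorithm, with a fixed high temperature and a batch size that grows with the required accuracy. Díaz-Pérez and Mulet (2026) allow arbitrary exchange rates and identify the fast-exchange limit at fixed temperatures. These results do not determine the minimum selected by a persistently biased swap.

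Physics suggests a danger. A fluctuating temperature can drive a particle along an asymmetric potential (Reimann et al., 1996; Łuczka et al., 1997). Switching forces produce non-Gibbsian effective potentials (Reimann and Elston, 1996; Perthame and Souganidis, 2009; Walker and Newhall, 2021). Path large deviations for diffusions that switch at a rate of order $1/\tau$ are also known (Huang et al., 2016; Budhiraja et al., 2018). We take the ratchet mechanism and this scaling from that literature. Replica exchange adds a difficulty: the temperature of each particle depends on the energy of the other, and both move among many wells.

This paper makes three contributions:

1. We prove that slow and fast biased swaps select the global minimum, for any number of wells in any dimension. The proof needs neither reversibility nor a small bias.
2. We prove that every intermediate intensity fails. The selected minimum can be arbitrarily high, even when the barriers between adjacent wells are arbitrarily low.
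3. We give the selection rule for one-dimensional double wells and the exact threshold for failure.

## 2. Preliminaries

Consider Langevin diffusions with energy $U:\mathbb R^d\to\mathbb R$ at temperatures $\tau_1<\tau_2$, and put $\tau_\delta=1/\tau_1-1/\tau_2$. Swaps are proposed at rate $r$. Let $u$ be the energy of the cold replica minus that of the hot one. It is observed with fresh noise $\xi\sim\mathcal N(0,2\sigma^2)$, and the rule of Deng et al. (2020) accepts with probability

$$
\mathbb E\big[1\wedge e^{\tau_\delta(u+\xi-c_0)}\big],\qquad c_0=\tau_\delta\sigma^2/F. \tag{1}
$$

For $F=1$ this is the penalty method of Ceperley and Dewing (1999), which preserves the product Gibbs measure. For bounded $u$, its acceptance probability is exponentially small in $\tau_\delta^2$. To retain swaps during cooling, we let $F$ grow so that the correction $c_0$ stays fixed. The naïve rule corresponds to $c_0=0$.

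Following Dupuis et al. (2012), we exchange temperatures instead of positions. This gives a continuous process $Z=(Z^1,Z^2)$ and the index $I\in\{1,2\}$ of the hot particle:

$$
dZ^i_t=-\nabla U(Z^i_t)\,dt+\sqrt{2\epsilon\vartheta^i_t}\,dW^i_t. \tag{2}
$$

Here $\tau_i=\epsilon\theta_i$ with $0<\theta_1<\theta_2$ fixed, and $\vartheta^i_t$ equals $\theta_2$ if $I_t=i$ and $\theta_1$ otherwise.

## 3. Replica Exchange Langevin Diffusion with Biased Swaps

### 3.1 The low-temperature scaling

A particle whose energy exceeds its partner's by $\Delta$ turns hot at rate $r_\epsilon a_\epsilon(\Delta)$ and turns cold at rate $r_\epsilon a_\epsilon(-\Delta)$. The following assumptions hold throughout.

**Assumption 1 (Landscape).** $U$ is smooth, has bounded Hessian and nondegenerate critical points, and $\min U=0$. It is dissipative: $\langle x,\nabla U(x)\rangle\ge c_1|x|^2-c_2$ for some $c_1>0$.

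We call $U$ *generic* if its critical values are distinct, and then write $x_*$ for its global minimizer.

**Assumption 2 (Swaps).** The continuous functions $a_\epsilon:\mathbb R\to(0,1]$ converge locally uniformly to a positive, nondecreasing $C^1$ function $a$. Moreover $\inf_\epsilon r_\epsilon>0$ and $\epsilon r_\epsilon\to\rho\in[0,\infty]$.

For rule (1), $a(u)=\mathbb P(u+\xi>c_0)$. Student noise is covered as well. Let $\mu_\epsilon$ be the invariant law of the pair (cold position, hot position), and let $\nu_\epsilon$ be the stationary law of $Z$. The two agree on sets that are symmetric in the particles.

### 3.2 The effective temperature

When the positions are frozen, a particle with energy excess $\Delta$ has mean scaled temperature

$$
\bar\theta(\Delta)=\frac{a(\Delta)\theta_2+a(-\Delta)\theta_1}{a(\Delta)+a(-\Delta)}.
$$

For $0<\rho<\infty$ and a slope $g\ge0$, define $\Theta=\Theta(g,\Delta)\in(\theta_1,\theta_2)$ by

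$$
\frac{\rho\,a(-\Delta)}{\theta_2-\Theta}-\frac{\rho\,a(\Delta)}{\Theta-\theta_1}=\frac{g^2}{\Theta^2}. \tag{3}
$$

The left side minus the right side increases strictly from $-\infty$ to $\infty$, so the root is unique. It is nondecreasing in $\Delta$. As $g$ grows from $0$ to $\infty$, it increases strictly from $\bar\theta(\Delta)$ to $\theta_2$. In the other two regimes, set

$$
\Theta=\theta_2\quad(\rho=0),\qquad\qquad \Theta=\bar\theta(\Delta)\quad(\rho=\infty).
$$

Thus $\Theta$ depends on the slope only in the intermediate regime. There, a steep wall is climbed quickly enough for the particle to stay hot throughout, while a gentle slope takes so long that the temperature averages out.

## 4. Convergence Analysis

Write $\Theta_i(z)=\Theta\big(|\nabla U(z_i)|,\,U(z_i)-U(z_{3-i})\big)$. We charge a continuous path $\gamma$ for each gain in energy, divided by the effective temperature:

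$$
\mathcal A(\gamma)=\sum_{i=1}^2\int\frac{(dU(\gamma_i))^+}{\Theta_i(\gamma)}. \tag{4}
$$

Let $V(z,z')$ be the infimum of $\mathcal A$ over paths from $z$ to $z'$.

**Lemma 1 (Upper bound).** *For compact $K,K'$ and finite $t$,*

$$
\limsup_{\epsilon\to0}\epsilon\log\sup_{z\in K,\,j}\mathbb P_{z,j}(Z\text{ visits }K'\text{ by time }t)\le-\inf_{K\times K'}V.
$$

Call a path $\gamma$ *realizable at cost $c$* if, for all $z_\epsilon\to\gamma(0)$, all initial indices $j_\epsilon$ and all $\delta>0$,

$$
\liminf_{\epsilon\to0}\epsilon\log\mathbb P_{z_\epsilon,j_\epsilon}(\|Z-\gamma\|_\infty<\delta)\ge-c.
$$

Let $\overline V(z,z')$ be the infimum of such costs over paths from $z$ to $z'$.

**Lemma 2 (Lower bound).** *Gradient flow paths are realizable at cost zero. Unit-speed segments in a bounded set are realizable at a cost of at most a constant times their length. If one particle rests at a critical point and the other ascends a compact noncritical piece of a gradient flow line, then a parametrization of this path is realizable at cost $\mathcal A$.*

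We pass to the invariant law by the tree method of Freidlin and Wentzell (2012, Chapter 6). All trees are directed toward their root. Let $\overline{\mathcal T}$ be the least $\overline V$-cost of a tree, with any root, spanning the pairs of local minimizers. Let $\mathcal T(z)$ be the least $V$-cost of a tree with root $z$ spanning $z$ and all pairs of critical points.

**Lemma 3 (Tree bound).** *With $N_\delta(z)$ the closed ball of radius $\delta$,*

$$
\lim_{\delta\to0}\limsup_{\epsilon\to0}\epsilon\log\nu_\epsilon(N_\delta(z))\le\overline{\mathcal T}-\mathcal T(z).
$$

*This also holds with trees on unordered pairs, the costs being minimized over orderings.*

The main step is to compare these trees on an arbitrary landscape when $\Theta$ does not depend on the slope.

**Theorem 1 (Slow and fast swaps select the global minimum).** *Let $\rho\in\{0,\infty\}$ and let $U$ be generic. Then $\mu_\epsilon\Rightarrow\delta_{(x_*,x_*)}$, and for every compact $K$,*

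$$
\limsup_{\epsilon\to0}\epsilon\log\mu_\epsilon(K)\le-\frac1{\theta_2}\min_{(x,y)\in K}\max\{U(x),U(y)\}.
$$

At exponential order, each replica is therefore at least as concentrated as the hot Gibbs measure. The exponent in this bound does not depend on $\sigma$ or $c_0$.

## 5. Selection of Non-global Minima

### 5.1 Failure at every intermediate intensity

**Theorem 2.** *Let $0<\rho<\infty$.*

*(i) In every dimension there is a generic $U$ with two local minimizers such that $\mu_\epsilon\Rightarrow\delta_{(\hat x,\hat x)}$, where $\hat x$ is the higher one.*

*(ii) For all $H,h>0$ there is a generic $U$ on $\mathbb R$, with all barriers between adjacent minima at most $h$, such that $\mu_\epsilon\Rightarrow\delta_{(\hat x,\hat x)}$ and $U(\hat x)\ge H$.*

Together, Theorems 1 and 2 show that **biased replica exchange selects the global minimum on every generic landscape if and only if $\rho\in\{0,\infty\}$.**

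The intermediate scaling arises naturally. Deng et al. (2020) take $r$ to be the inverse learning rate. Late in their CIFAR runs, each epoch multiplies the learning rate by $0.984$ and divides the temperatures by $1.02$. Over 300 epochs, $\tau_1$ falls by a factor of about 380, while $r\tau_1$ changes by a factor of about 3. Those runs use momentum and finite steps, so the theorems do not apply to them literally.

### 5.2 Double wells

Let $d=1$, and let $U$ have exactly three critical points $A<s<B$, with $U(A)=0$, $U(B)=q>0$ and $U(s)=h>q$. For $m\in\{A,B\}$, the cost of climbing out of $m$ while the partner rests at energy $v$ is

$$
J_m(v)=\int_m^s\frac{U'(x)\,dx}{\Theta(|U'(x)|,\,U(x)-v)}.
$$

**Theorem 3 (Selection rule and sharp threshold).** *Let $0<\rho<\infty$.*

*(i) Every limit point of $\mu_\epsilon$ is carried by those unordered pairs that minimize the corresponding score:*

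$$
AA:\ J_B(0)+J_B(q),\qquad AB:\ J_A(0)+J_B(q),\qquad BB:\ J_A(0)+J_A(q).
$$

*(ii) Put $G(u)=\int_0^u dv/\bar\theta(v)$. If*

$$
G(h)-G(q)+G(h-q)\le 2h/\theta_2, \tag{5}
$$

*then $\mu_\epsilon\Rightarrow\delta_{(A,A)}$ for every double well with these critical values. If (5) fails, then $\mu_\epsilon\Rightarrow\delta_{(B,B)}$ for some such double well.*

The threshold does not depend on $\rho$. As $\sigma\to\infty$ with $c_0/\sigma$ fixed, $\bar\theta$ tends to $(\theta_1+\theta_2)/2$, and (5) becomes $q/h\ge(\theta_2-\theta_1)/(2\theta_2)$. At the temperature ratio 5 used by Deng et al. (2020), a well whose bottom lies almost 40% of the way up the barrier can capture both replicas.

## 6. Conclusion and Future Work

The reliability of biased swaps is not monotone in their intensity. Slow and fast swaps preserve the global minimum, while an intensity of order $1/\tau$ lets the slope of a well compete with its depth.

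Our results concern invariant laws in continuous time, with exact gradients and a state-independent law for the energy noise. Finite steps, momentum and time-dependent cooling remain open. It would also be useful to test whether the preference for flat wells contributes to the test accuracy reported for large correction factors.

# Supplementary Material

Section A proves Lemmas 1–3 and Theorem 1. Section B proves Theorems 2 and 3. The lemmas adapt standard large deviation arguments, which we give in order to cover all three regimes together.

## A. Convergence Analysis

### A.1 Background

Let $\mathcal L$ be the generator of $(Z,I)$. Dissipativity, ellipticity and positivity of the switching rates make this process ergodic, with an invariant law of full support. Since $\mathcal L\sum_iU(z_i)\le-\sum_i|\nabla U(z_i)|^2+C\epsilon$, we have

$$
\int\sum_i|\nabla U(z_i)|^2\,d\nu_\epsilon\le C\epsilon. \tag{6}
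$$

Hence the laws are tight, and their limit points are carried by the finitely many pairs of critical points.

The action (4) means the supremum, over partitions $(t_k)$, of

$$
\sum_{k,i}\frac{\big[U(\gamma_i(t_k))-U(\gamma_i(t_{k-1}))\big]^+}{\max_{[t_{k-1},t_k]}\Theta_i\circ\gamma}. \tag{7}
$$

Refinement increases these sums. So $\mathcal A$ is additive under concatenation, and $V$ satisfies the triangle inequality. Taking fine partitions also gives the following bound.

**Climbing bound.** If $U(\gamma_i)$ passes from $u$ to $u'>u$ while $\Theta_i(\gamma)\le\theta(U(\gamma_i))$ for a continuous positive function $\theta$, then particle $i$ contributes at least $\int_u^{u'}dv/\theta(v)$ to $\mathcal A$.

For $0<\rho<\infty$, put

$$
k_\pm=\rho a(\pm\Delta),\qquad P=\frac{g^2}{\Theta^2},\qquad \omega=\frac{k_-(\Theta-\theta_1)}{k_+(\theta_2-\Theta)}.
$$

Multiplying (3) by $\Theta-\theta_1$ and by $\theta_2-\Theta$ gives

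$$
(\Theta-\theta_1)P=k_+(\omega-1),\qquad(\theta_2-\Theta)P=k_-(1-\omega^{-1}). \tag{8}
$$

In particular, $\omega\ge1$.

### A.2 Transition estimates

**Proof of Lemma 1.** Fix a base point $z$ and choose $\lambda_i\in\{0,1/\Theta_i(z)\}$. For positive constants $\zeta_1,\zeta_2$, set

$$
\Psi(x)=\lambda_1U(x_1)+\lambda_2U(x_2),\qquad f(x,j)=\zeta_je^{\Psi(x)/\epsilon}.
$$

Write $P_i=\lambda_i^2|\nabla U(z_i)|^2$ and $\Delta=U(z_1)-U(z_2)$. Then

$$
\frac{\epsilon\mathcal Lf}{f}(z,1)=\Gamma_1+\epsilon r_\epsilon a_\epsilon(-\Delta)\Big(\frac{\zeta_2}{\zeta_1}-1\Big)+O(\epsilon),\qquad
\Gamma_1=(\theta_2-\Theta_1)P_1+(\theta_1-\Theta_2)P_2.
$$

Exchanging the particles gives the expression for $j=2$ and defines $\Gamma_2$. We choose $\zeta$ so that both expressions have nonpositive limits.

- If $\rho=0$, then $\Gamma_1,\Gamma_2\le0$. Take $\zeta_1=\zeta_2$.
- If $\rho=\infty$, then $a(\Delta)\Gamma_1+a(-\Delta)\Gamma_2=0$. Take $\zeta_2/\zeta_1=1-\Gamma_1/(\epsilon r_\epsilon a(-\Delta))$. Both limits vanish.
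- If $0<\rho<\infty$, take $\zeta_i=\omega_i$, the number in (8) for particle $i$, with $\omega_i=1$ if $\lambda_i=0$. By (8), the limit for $j=1$ is $k_-(1-\omega_1^{-1})(1-\omega_2)\le0$. The case $j=2$ is symmetric.

Given $\eta>0$, uniform continuity now yields $\epsilon\mathcal Lf/f\le\eta$ on a ball around $z$, for small $\epsilon$. The radius can be chosen uniformly for $z$ in a compact set.

Fix a path $\gamma$ on $[0,t]$ and a number $m<\mathcal A(\gamma)$. Choose a partition for which (7) exceeds $m$, so fine that each piece lies in the interior of the ball around its initial point. On each piece, use that point as the base point, and take $\lambda_i\ne0$ exactly when the increment of $U(\gamma_i)$ is positive. The increments of the functions $\Psi$ along $\gamma$ then sum to at least $m$.

On each piece, $e^{-\eta v/\epsilon}f(Z_v,I_v)$ is a supermartingale until $Z$ leaves the ball. Markov's inequality and the Markov property give, for small $\delta$ and uniformly in the initial state,

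$$
\mathbb P(\|Z-\gamma\|_\infty<\delta)\le C\exp\big(-(m-\eta t-C\delta)/\epsilon\big).
$$

Here $C$ depends on the partition but not on $\epsilon$ or $\delta$.

The drift in (2) is globally Lipschitz, and each martingale coordinate has quadratic variation rate at most $2\epsilon\theta_2$. The exponential martingale inequality and Gronwall's lemma therefore give exponential tightness in $C[0,t]$, uniformly over starting points in $K$. Within any compact set of paths, those that start in $K$ and visit $K'$ are covered by finitely many of the above tubes. Since $\eta$ and $\delta$ can be taken arbitrarily small, the lemma follows. ∎

**Proof of Lemma 2.** We use the entropy inequality: if $\mathbb Q_\epsilon(E_\epsilon)\to1$ and $\limsup\epsilon\,\mathrm{KL}(\mathbb Q_\epsilon\|\mathbb P_\epsilon)\le c$, then $\liminf\epsilon\log\mathbb P_\epsilon(E_\epsilon)\ge-c$.

For a flow path, take $\mathbb Q_\epsilon=\mathbb P_\epsilon$. For a segment, add the bounded drift $\dot\gamma_i+\nabla U(\gamma_i)$ to each particle and apply Girsanov's theorem.

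For an ascent by particle 1, first suppose $\rho>0$. Evaluate $\Theta,\Delta,P,\omega$ for that particle along the path, with $\omega=1$ if $\rho=\infty$. Set

$$
w=\frac{\omega a(\Delta)}{\omega a(\Delta)+\omega^{-1}a(-\Delta)},\qquad \hat\theta=w\theta_2+(1-w)\theta_1.
$$

If $\rho=\infty$, then $\hat\theta=\Theta$. Otherwise let $\varphi(v)=v\log v-v+1$. Equation (8) and the identity $(1-w)k_+\omega=wk_-/\omega$ give

$$
(\hat\theta-\Theta)P=(1-w)k_+\varphi(\omega)+wk_-\varphi(\omega^{-1})\ge0. \tag{9}
$$

We may therefore parametrize the ascent by $\dot\gamma_1=(2\hat\theta/\Theta-1)\nabla U(\gamma_1)$.

Define $\mathbb Q_\epsilon$ by adding the drift $2\vartheta^1_t\nabla U(\gamma_1(t))/\Theta(t)$ to particle 1, multiplying the rate of $I:2\to1$ by $\omega(t)$, and dividing the reverse rate by $\omega(t)$. The laws of $Z$ are tight. The compensated jump martingale of $\mathbf 1_{I=1}$ has variance $O(r_\epsilon)$, so it vanishes after division by $r_\epsilon\to\infty$. Thus every joint limit $(\tilde Z,\tilde w\,dt)$ of $(Z,\mathbf 1_{I=1}dt)$ satisfies

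$$
\omega a(\tilde\Delta)(1-\tilde w)=\omega^{-1}a(-\tilde\Delta)\tilde w,\qquad\tilde\Delta=U(\tilde Z^1)-U(\tilde Z^2).
$$

Substituting $\tilde w$ into the limiting drift gives an ordinary differential equation with locally Lipschitz coefficients, and $\gamma$ solves it. Hence $\tilde Z=\gamma$ and $\tilde w=w$.

In the limit of $\epsilon\,\mathrm{KL}$, the added drift contributes $\int\hat\theta P\,dt$. By (9), the changed rates contribute $\int(\hat\theta-\Theta)P\,dt$. The sum is

$$
\int(2\hat\theta-\Theta)P\,dt=\int\frac{dU(\gamma_1)}{\Theta}=\mathcal A(\gamma).
$$

If $\rho=0$, take $\dot\gamma_1=\nabla U(\gamma_1)$ and add the same drift, with $\Theta=\theta_2$. Suppress the jump $1\to2$ and multiply the rate of $2\to1$ by $1/\epsilon$. Particle 1 becomes hot in a time tending to zero and stays hot, so $Z\to\gamma$. There is at most one jump, so the changed rates cost entropy $O(r_\epsilon+\log(1/\epsilon))=o(1/\epsilon)$. The drift contributes $\int|\nabla U|^2dt/\theta_2=\mathcal A(\gamma)$. ∎

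Realizable costs add under concatenation. This follows from the Markov property, on letting the radius of the first tube tend to zero sufficiently slowly.

### A.3 From transitions to the invariant law

**Proof of Lemma 3.** Let $E$ consist of $z$ and the pairs of critical points. Take $\delta<1$ so small that the balls $N_\delta(e)$, $e\in E$, are disjoint, and call their union $N$.

Let $Y$ be the process $(Z,I)$ with the time spent outside $N$ deleted. The invariant law conditioned on $N$ is invariant for $Y$. Indeed, by the ergodic theorem it is the Cesàro limit of the laws of $Y_t$, tested against any bounded measurable function.

For a time $T$ chosen below, let $p(e,e')$ be the stationary conditional probability that $Y_T$ is in the ball of $e'$, given that $Y_0$ is in the ball of $e$. The vector $(\nu_\epsilon(N_\delta(e)))_{e\in E}$ is stationary for the matrix $p$.

*Lower bounds.* Points that flow to local minimizers are dense. By Lemma 2, every vertex of $E$ can therefore be joined to a pair of minimizers at zero $\overline V$-cost. Extend an optimal tree for $\overline{\mathcal T}$ to $E$ in this way, and call its root $b$.

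Fix $\eta>0$. Realize each edge within $\eta$ of its cost, and let $T$ exceed all the durations by 1. Precede each path by a segment from the initial point to the center of its ball, and follow it by a rest of length $T+1$ at its endpoint. The rest is free because the endpoint is critical. For each edge of this tree we obtain

$$
\liminf\epsilon\log p(e,e')\ge-\overline V(e,e')-\eta-C\delta.
$$

*Upper bounds.* The function $f=\exp\big(\sum_iU(x_i)/(2\theta_2\epsilon)\big)\ge1$ satisfies

$$
\frac{\epsilon\mathcal Lf}{f}\le-\frac1{4\theta_2}\sum_i|\nabla U(x_i)|^2+C\epsilon\le-\kappa\mathbf 1_{N^c}+C\epsilon
$$

for some $\kappa=\kappa(\delta)>0$. Starting in $N$, the probability of spending at most time $T$ in $N$ during $[0,t]$ is therefore at most $\exp\big((C-\kappa(t-T))/\epsilon+Ct\big)$. Choose $t$ large and apply Lemma 1 on $[0,t]$. Since short segments have action $O(\delta)$, for all $e,e'$ we get

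$$
\limsup\epsilon\log p(e,e')\le-V(e,e')+C\delta.
$$

The Markov chain tree theorem states that, for a finite chain with one closed class, the stationary mass of a state is proportional to the sum of $\prod p$ over trees rooted there. Our lower bounds show that there is one closed class. Apply the theorem to $\nu_\epsilon(N_\delta(z))/\nu_\epsilon(N_\delta(b))$, use $\nu_\epsilon(N_\delta(b))\le1$, and let $\eta,\delta\to0$.

For unordered pairs, merge each ball with its mirror image. The dynamics and the costs are symmetric, so the same proof applies. ∎

### A.4 Comparison of trees for slow and fast swaps

Now let $\rho\in\{0,\infty\}$ and let $U$ be generic. We use only that $\Theta=\Theta(\Delta)$ is continuous, positive, nondecreasing and at most $\theta_2$. We construct one inexpensive tree, and then bound all trees from below by nested cuts, as in the duality of Edmonds (1967).

Write $C_\ell(x)$ for the component of $\{U<\ell\}$ containing $x$. As $\ell$ rises, components are born at local minimizers and merge in pairs at saddles. For a minimizer $x\ne x_*$, let $h(x)$ be the level at which its component merges with one containing a lower minimum. Put $h(x_*)=\infty$. For a pair of minimizers $b=(x,y)$, define

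$$
D(x\mid y)=\int_{U(x)}^{h(x)}\frac{du}{\Theta(u-U(y))},\qquad D(b)=\min\{D(x\mid y),\,D(y\mid x)\}.
$$

The quantity $D(x\mid y)$ is nondecreasing in $U(y)$. Only $b_*=(x_*,x_*)$ has $D(b)=\infty$.

**Lemma 4.** $\overline{\mathcal T}\le\sum_{b\ne b_*}D(b)$.

**Proof.** Each of the two components merging at level $h(x)$ contains a minimizer that attracts points arbitrarily close to the saddle. Join these two minimizers by an edge $e_x$ of height $h(x)$. By induction on the level, the edges of height less than $\ell$ form a forest whose trees span the minimizers in the components of $\{U<\ell\}$.

If $e_x=\{m,m'\}$, a particle can climb from $m$ to near the saddle, cross by a short segment, and descend to $m'$. By Lemma 2, for every minimizer $y$,

$$
\overline V\big((m,y),(m',y)\big)\le\phi_y(h(x))-\phi_y(U(m)),\qquad \phi_y(u)=\int_0^u\frac{dv}{\Theta(v-U(y))}. \tag{10}
$$

Call $(x,y)\ne b_*$ *horizontal* if $D(x\mid y)\le D(y\mid x)$, and *vertical* otherwise. Fix $y$, and let $\mathcal H$ be the set of $x$ for which $(x,y)$ is horizontal. If $x\in\mathcal H$, $U(x')\ge U(x)$ and $h(x')\le h(x)$, then $x'\in\mathcal H$, because

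$$
D(x'\mid y)\le D(x\mid y)\le D(y\mid x)\le D(y\mid x'). \tag{11}
$$

Consider the forest $\mathcal F=\{e_x:x\in\mathcal H\}$ on the set of all minimizers. We claim that the lowest vertex $x$ of each component $K$ of $\mathcal F$ lies outside $\mathcal H$.

Suppose instead that $x\in\mathcal H$. Edges of height at most $h(x)$ connect $x$ to a lower minimizer, so one of them leaves $K$. Let $e_{x'}$ be the lowest edge that touches $K$ and is not in $\mathcal F$. Then $h(x')\le h(x)$. Its endpoint in $K$ lies in a component $C$ of $\{U<h(x')\}$, and by minimality all minimizers of $C$ lie in $K$. Since $x'$ is the higher of the two bottoms that merge at $h(x')$, we have $U(x')\ge\min_CU\ge U(x)$. Now (11) gives $x'\in\mathcal H$, a contradiction.

The forest has $|\mathcal H|$ edges. Counting components shows that their lowest vertices are exactly the vertices outside $\mathcal H$. Direct each component toward its lowest vertex. Every vertex of $\mathcal H$ is then the tail of exactly one edge, so by (10) the total cost is at most $\sum_{x\in\mathcal H}D(x\mid y)$.

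Do this for every $y$. Do the same in the second coordinate for vertical pairs, for which (11) holds with a strict middle inequality. Every pair other than $b_*$ now has exactly one outgoing edge. Starting from a horizontal pair, the edges lead to a non-horizontal pair of strictly lower total energy, and likewise for vertical pairs. So the edges form a tree rooted at $b_*$, whose cost is at most the stated sum. ∎

**Lemma 5.** *For every $z$,*

$$
\mathcal T(z)\ge\sum_{b\ne b_*}D(b)+\frac{\max_iU(z_i)}{\theta_2}.
$$

**Proof.** For $b=(x,y)$ and $0<c<D(b)$, define the *box* $\mathcal B(b,c)=C_{\ell_1}(x)\times C_{\ell_2}(y)$, where the levels are determined by

$$
\int_{U(x)}^{\ell_1}\frac{du}{\Theta(u-U(y))}=c=\int_{U(y)}^{\ell_2}\frac{du}{\Theta(u-U(x))}. \tag{12}
$$

Since $c<D(b)$, the points $x$ and $y$ are the lowest points of the two factors. Call $b$ the *bottom* of the box. We measure families of boxes by counting measure in $b$ and Lebesgue measure in $c$.

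*Step 1: boxes that meet are nested.* Mark the data of the second box with tildes. Factors that meet are nested according to their levels. If the boxes are not nested, we may assume that $\ell_1<\tilde\ell_1$ and $\ell_2>\tilde\ell_2$. Then $U(x)\ge U(\tilde x)$ and $U(y)\le U(\tilde y)$. By monotonicity of $\Theta$, the first integral in (12) gives $c<\tilde c$, while the second gives $c>\tilde c$. This is a contradiction.

Consequently, the boxes containing a given point form a chain. Those with the same bottom are consecutive in this chain, since a box lying between two boxes with bottom $b$ also has bottom $b$.

*Step 2: a larger box with a lower bottom has a larger parameter.* Write $\mathbf U(z)=(U(z_1),U(z_2))$. We claim that

$$
\mathcal B(b,c)\subset\mathcal B(\tilde b,\tilde c)\quad\Longrightarrow\quad\tilde c-c\ge\|\mathbf U(b)-\mathbf U(\tilde b)\|_\infty/\theta_2. \tag{13}
$$

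By symmetry, assume $v:=U(x)-U(\tilde x)\ge U(y)-U(\tilde y)\ge0$. The number $c$ is the integral of $1/\Theta$ over an interval that starts at $U(x)-U(y)$ and has length $\ell_1-U(x)$. The corresponding interval for $\tilde c$ starts no later and is longer by at least $v$. Since $1/\Theta$ is nonincreasing and at least $1/\theta_2$, (13) follows.

*Step 3: $V(e,e')$ is at least the measure of the boxes containing $e$ but not $e'$.* Take any path from $e$ to $e'$. For a fixed bottom $b$, the relevant values of $c$ form an interval. Let $c<c'$ lie in it.

Between its first exits from $\mathcal B(b,c)$ and $\mathcal B(b,c')$, the path stays in the closure of the latter box. One particle rises from at most its level for $c$ to its level for $c'$. Meanwhile, its partner's energy is at least that of the partner's bottom. By the climbing bound and (12), this part of the path costs at least $c'-c$. By Step 1, the time intervals for different bottoms have disjoint interiors, so these costs add.

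*Step 4: summation.* Consider a tree rooted at $z$. If a box does not contain $z$, then the route in the tree from its bottom to $z$ has an edge that leaves it. By Step 3, $\mathcal T(z)$ is at least the measure of the boxes not containing $z$.

Let $b_0,\dots,b_n=b_*$ be the bottoms of the boxes containing $z$, from the inside out. Put $R_k=\inf\{c:z\in\mathcal B(b_k,c)\}$. Then

$$
\mathcal T(z)-\sum_{b\ne b_*}D(b)\ \ge\ R_0+\sum_{k=1}^n\big(R_k-D(b_{k-1})\big).
$$

By (12), $R_0\ge\|\mathbf U(z)-\mathbf U(b_0)\|_\infty/\theta_2$. Letting $c\uparrow D(b_{k-1})$ and $\tilde c\downarrow R_k$ in (13) bounds the $k$-th summand below by $\|\mathbf U(b_{k-1})-\mathbf U(b_k)\|_\infty/\theta_2$. The triangle inequality and $\mathbf U(b_*)=0$ finish the proof. ∎

### A.5 Summary: proof of Theorem 1

Lemmas 3, 4 and 5 give, for every $z$,

$$
\lim_{\delta\to0}\limsup_{\epsilon\to0}\epsilon\log\nu_\epsilon(N_\delta(z))\le-\max_iU(z_i)/\theta_2.
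$$

Covering $K$ and its mirror image by finitely many balls proves the bound for $\mu_\epsilon$. Tightness, from (6), then gives the weak convergence. ∎

## B. The Intermediate Regime

Let $0<\rho<\infty$. By (6) and Lemma 3, limit points are carried by the critical pairs $z$ with $\mathcal T(z)\le\overline{\mathcal T}$.

We can make a wall between two critical levels *steep* by arranging that $|U'|$ is arbitrarily large outside a set of levels of arbitrarily small measure. Its climbing cost then tends to its height divided by $\theta_2$, uniformly over bounded partner energies. We can make a wall *gentle* by stretching it horizontally, in which case $\Theta$ tends to $\bar\theta$ on it. Both constructions are compatible with Assumption 1, and we take $U$ quadratic near infinity.

### B.1 Proof of Theorem 2

Set $\theta'=\Theta(1,H+h)<\theta_2$. Choose $q>0$, with $h/q$ irrational, so small that

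$$
L:=\frac{h-q}{\theta'}>\frac h{\theta_2}.
$$

Let $n=\lceil H/q\rceil$. Construct $U$ with critical points $m_0<s_1<m_1<\dots<s_n<m_n$ and values

$$
U(m_k)=kq,\qquad U(s_k)=(k-1)q+h.
$$

These values are distinct and less than $H+h$. Require $|U'|\le1$ on each $[s_k,m_k]$. Make each $[m_{k-1},s_k]$ so steep that climbing it costs at most $h/\theta_2+\eta$, whichever minimizer the partner occupies.

There are $M=(n+1)^2$ pairs of minimizers. From every pair except $(m_n,m_n)$, move one particle to the next well on its right. These moves form a tree, so

$$
\overline{\mathcal T}\le(M-1)(h/\theta_2+\eta).
$$

On any path from a pair of minimizers to another critical pair, some particle reaches an adjacent saddle. By the climbing bound, this costs at least $h/\theta_2$ to the right and at least $L$ to the left. From $(m_n,m_n)$, only a saddle on the left is available. Hence every critical pair $z\ne(m_n,m_n)$ satisfies

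$$
\mathcal T(z)\ge(M-2)h/\theta_2+L.
$$

For small $\eta$ this exceeds $\overline{\mathcal T}$. This proves (ii), with $\hat x=m_n$.

For (i), make the same construction with $n=1$ and call the result $U_0$. Require also that $|U_0'|\le1/2$ on the component of $\{U_0<h\}$ containing $m_1$. On $\mathbb R\times\mathbb R^{d-1}$, put

$$
U(x,x^\perp)=U_0(x)+\frac{|x^\perp|^2}{8h}.
$$

On the component of $\{U<h\}$ containing $(m_1,0)$, we have $|\nabla U|^2\le\frac14+\frac12<1$. To reach another critical point, a particle must leave its component of $\{U<h\}$. This costs at least $L$ from $(m_1,0)$ and at least $h/\theta_2$ from $(m_0,0)$. The first axis is invariant under the gradient flow, so the bound on $\overline{\mathcal T}$ is unchanged. The same comparison proves (i). ∎

### B.2 Proof of Theorem 3

Write $\alpha=J_A(0)$, $\alpha'=J_A(q)$, $\beta=J_B(0)$ and $\beta'=J_B(q)$. Monotonicity of $\Theta$ gives $\alpha\le\alpha'$ and $\beta\le\beta'$. We use unordered pairs.

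*(i)* By Lemma 2, the transitions $AA\to AB$, $AB\to BB$, $BB\to AB$ and $AB\to AA$ have $\overline V$-costs at most $\alpha$, $\alpha'$, $\beta'$ and $\beta$, respectively. Therefore

$$
\overline{\mathcal T}\le\min\{\beta+\beta',\ \alpha+\beta',\ \alpha+\alpha'\}. \tag{14}
$$

By the climbing bound, a particle pays at least $\alpha$ to pass from $A$ to $s$ and at least $\beta$ to pass from $B$ to $s$. These bounds improve to $\alpha'$ and $\beta'$ if its partner stays in $[s,\infty)$ meanwhile. Hence

$$
V(BB,AA)\ge\beta+\beta',\qquad V(AB,AA)\ge\beta,
$$

$$
V(AA,BB)\ge2\alpha,\qquad V(AB,BB)\ge\min\{\alpha',\alpha+\beta\}.
$$

For the first inequality, the first particle to reach $s$ pays $\beta'$. For the last, distinguish whether the particle starting at $B$ ever reaches $s$. Also, an edge to any other critical pair costs at least $\alpha$ from $AA$, at least $\beta'$ from $BB$, and at least $\min\{\alpha,\beta\}>0$ from $AB$.

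It follows that $\mathcal T(AA)\ge\beta+\beta'$ and $\mathcal T(AB)\ge\alpha+\beta'$. If a critical pair $z$ contains the saddle, then $\mathcal T(z)>\alpha+\beta'$. In a tree rooted at $BB$, the route from $AB$ either passes through $AA$ or avoids it. The two cases give

$$
\mathcal T(BB)\ge\min\{\alpha+\alpha',\ 2\alpha+\beta\}.
$$

For $\Delta\ge0$ we have $\Theta\ge\bar\theta(0)=(\theta_1+\theta_2)/2>\theta_2/2$, so

$$
\beta'<2(h-q)/\theta_2\le\alpha+\beta.
$$

Thus $2\alpha+\beta>\alpha+\beta'\ge\overline{\mathcal T}$. Comparison with (14) now excludes every pair that contains the saddle and every pair whose score is not minimal.

*(ii)* Away from critical points, $\bar\theta<\Theta<\theta_2$. Hence

$$
\alpha,\alpha'>h/\theta_2,\qquad\beta<G(h)-G(q),\qquad\beta'<G(h-q).
$$

If (5) holds, then $\beta+\beta'<2h/\theta_2<\alpha+\alpha'$ and $\beta\le(\beta+\beta')/2<\alpha$. So $AA$ has the unique minimal score.

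If (5) fails, make $[A,s]$ steep and $[s,B]$ gentle. Then $\alpha$ and $\alpha'$ approach $h/\theta_2$, while $\beta+\beta'$ approaches the left side of (5). Eventually $\alpha+\alpha'<\beta+\beta'$ and $\alpha'<(\beta+\beta')/2\le\beta'$. So $BB$ has the unique minimal score. ∎
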